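# Saturation as a Model: a Short Proof of Completeness for Relevant Generalisations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rouveirol's main theorem states that two operators, *Saturation* and *Truncation*, build every relevant generalisation of a definite clause with respect to a definite domain theory. We give a short proof that relies on no earlier result. The saturated body of the example, with its variables left in place, is itself a model of the theory. Evaluating the relevance condition in this one model yields the substitution that Truncation has to undo. No skolemisation, resolution or least model theorem is used. The converse holds too: the operators build only relevant clauses. As the original statements require, Saturation may use any instance of a clause of the theory, and Truncation may act on chosen occurrences of a term, a literal being written several times if necessary.

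## 1 Introduction

### 1.1 Motivations

The ITOU system [Rouveirol 92] receives a theory $T$ and an example $E$ that $T$ fails to entail, and looks for a clause $G$ such that $T, G \models E$. Saturation first adds to the body of $E$ what $T$ allows one to deduce from it. Truncation then drops literals and turns terms into variables. Theorem 3 of [Rouveirol 92] says that this reaches all the *relevant* generalisations with the same head as $E$, that is, those whose body can be derived from the body of $E$ using $T$ alone. The restriction to relevant clauses is made in footnotes 4 and 5 of that paper, and it cannot be removed (section 4.3).

The earlier proofs known to us replace the variables of $E$ by new constants, apply a completeness theorem to the resulting problem, and translate the answer back. None of these three steps is needed. To say that Saturation has nothing left to add is already to say that the saturated body satisfies $T$. Every consequence of $T$ is therefore true in it, and the relevance of $G$ is such a consequence. Interpretations built from terms with variables are a classical device (section 5.4). Our contribution is only the proof obtained by applying them here.

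Sections 2 and 3 deal with the two operators, and section 4 with the main theorem. Section 5 compares the proof with earlier ones. Theorems 1 to 3 are numbered as in [Rouveirol 92], and all proofs are in the annex. The separate theorem on flattening in that paper is neither used nor discussed.

### 1.2 Notations

All clauses are definite, and function symbols are allowed. A clause $C$ consists of an atom $head(C)$ and a finite set of atoms $body(C)$, read as a conjunction. Clauses are universally closed, and generalisations are considered up to renaming of variables. A clause $G$ *θ-subsumes* a clause $D$ if, for some substitution $\theta$,

$$head(G)\theta = head(D) \quad\text{and}\quad body(G)\theta \subseteq body(D).$$

Throughout, $T$ is a definite program and $E : H \leftarrow B$ is a clause with variables $\bar X$. The sign $=$ inside a formula denotes identity. It does not occur in clauses.

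## 2 Saturation

### 2.1 Elementary Saturation

**Definition 1:** Let $C \in T$, and let $\theta$ be any substitution with $body(C)\theta \subseteq B'$. An *elementary saturation* turns $H \leftarrow B'$ into $H \leftarrow B' \cup \{head(C)\theta\}$. A *stage* is a clause obtained from $E$ by finitely many such steps, possibly none. The *saturated body* $S$ is the union of the bodies of all stages.

This is the operator of Definitions 2 and 3 in [Rouveirol 92]. Variables that occur only in $head(C)$ may be instantiated by $\theta$. Otherwise the relevant clause $p(a) \leftarrow r(a)$ could not be built from the example $p(a) \leftarrow$ and the theory $\{r(X) \leftarrow\}$.

We do not assume that Saturation terminates, so $S$ may be infinite. If it does reach a stage to which nothing new can be added, no sequence of steps leads outside the body of that stage, and this body is $S$.

### 2.2 The saturated body as a model

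**Definition 2:** Let $I$ be a set of atoms, which may contain variables. The interpretation $\mathcal M_I$ is defined as follows:

- its domain is the set of all terms, variables included;
- a function symbol $f$ maps $t_1,\dots,t_n$ to the term $f(t_1,\dots,t_n)$;
- a predicate $q$ holds of $t_1,\dots,t_n$ iff $q(t_1,\dots,t_n) \in I$.

An assignment in $\mathcal M_I$ maps variables to terms, so it is a substitution $\theta$. By induction on $t$, the value of a term $t$ under $\theta$ is $t\theta$. Hence

$$\text{an atom } A \text{ is true in } \mathcal M_I \text{ under } \theta \iff A\theta \in I. \tag{1}$$

In particular, $B$ is true in $\mathcal M_S$ under the identity assignment.

**Theorem 1:**

- (a) Every finite subset of $S$ is contained in the body of one stage.
- (b) $\mathcal M_S$ is a model of $T$.
- (c) An atom $A$ belongs to $S$ iff $T \models A \leftarrow B$.

Part (c) is Theorem 1 of [Rouveirol 92]: Saturation produces the largest body that follows from $B$ and $T$.

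### 2.3 Example

Consider a fragment of Rouveirol's arch example:

$$\begin{aligned}
T:\quad & column(X) \leftarrow brick(X) \wedge standing(X) \wedge is\_on(X,Y) \wedge ground(Y).\\
E:\quad & arch(X) \leftarrow part\_of(U,X) \wedge brick(U) \wedge standing(U) \wedge is\_on(U,V) \wedge ground(V).
\end{aligned}$$

Here $S = B \cup \{column(U)\}$. In $\mathcal M_S$ the variables $X$, $U$ and $V$ are three distinct objects. The only brick is $U$, and $U$ is a column, so $T$ is true.

## 3 Truncation

**Definition 3:** A *truncation* of a clause is the result of finitely many steps of the following kinds:

- dropping literals from the body;
- replacing chosen occurrences of one term by a variable that is new to the clause.

The second kind covers Rouveirol's two rules for terms, which replace all the occurrences of a term or split them. Since a body is a set, a literal may be written several times before occurrences are chosen.

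Theorem 2 of [Rouveirol 92] requires this reading. Choosing occurrences is needed to get $p(a,Y) \leftarrow$ from $p(a,a) \leftarrow$. Repetition is needed to get $p \leftarrow q(X,Y) \wedge q(Y,X)$ from $p \leftarrow q(Z,Z)$.

**Theorem 2:** $G$ is a truncation of $D$ iff $G$ θ-subsumes $D$.

## 4 Coupling Saturation and Truncation

### 4.1 Relevance

Let $G$ have head $H$, and let $\bar Z$ be the variables of $G$ that do not occur in $H$. Rouveirol's restriction is that $body(G)$ be derivable from $B$ with the clauses of $T$ only. Any such derivation gives

$$T \models \forall \bar X\, \big(B \rightarrow \exists \bar Z\; body(G)\big). \tag{2}$$

The condition in her Theorem 1, which has no existential quantifier, implies (2). So does the skolemised condition in her annex: given a model of $T$ and values for $\bar X$, interpret the Skolem constants by these values. We assume still less, and allow the heads to differ.

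**Definition 4:** Write $H = p(\bar t)$. Let $G$ be a clause whose variables $\bar Y$ have been renamed apart from $\bar X$. Then $G$ is *relevant* if its head has the form $p(\bar s)$ and

$$T \models \forall \bar X\, \big(B \rightarrow \exists \bar Y\, (\bar s = \bar t \,\wedge\, body(G))\big). \tag{3}$$

A clause with head $H$ that satisfies (2) is relevant: give each renamed variable the value of the original one. Condition (3) is the generalised subsumption of [Buntine 88], taken over all models of $T$.

### 4.2 Completeness

We say that $G$ can be *built* if it is a truncation of some stage. This involves finitely many steps, even when $S$ is infinite.

**Theorem 3:** Let $T$ be a definite program, and let $E$ and $G$ be definite clauses. Then $G$ can be built by Saturation and Truncation iff $G$ is relevant. Every such $G$ satisfies $T, G \models E$.

In particular, all the relevant clauses $G$ with $head(G) = H$ and $T, G \models E$ can be built, the most general ones among them. This is Theorem 3 of [Rouveirol 92]. When Saturation terminates, they are all truncations of the single clause $H \leftarrow S$. Since our statement is an equivalence, the theorem holds for no wider notion of relevance.

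In the example, $arch(X) \leftarrow part\_of(W,X) \wedge column(W)$ is relevant. So $\mathcal M_S$ must contain a column that is part of $X$. This column is $U$, and Truncation builds the clause by dropping four literals and replacing $U$ by $W$.

### 4.3 Role of the restriction

The main proof does not depend on this subsection. The conditions $head(G) = H$, $T \not\models E$ and $T, G \models E$ do not by themselves ensure that $G$ can be built:

| $T$ | $E$ | $G$ |
|---|---|---|
| empty | $p(X) \leftarrow e(X,Y) \wedge e(Y,Z) \wedge p(Z)$ | $p(X) \leftarrow e(X,Y) \wedge p(Y)$ |
| $p(X) \leftarrow e(X,Y) \wedge p(Y)$ | $p(X) \leftarrow e(X,Y) \wedge q(Y)$ | $p(X) \leftarrow q(X)$ |

In both rows $S = B$ and $H \notin S$, so $T \not\models E$. With $G$ one derives $p(Y)$ and then $p(X)$ from $B$, so $T, G \models E$. But no substitution fixing $X$ maps $body(G)$ into $B$. Such failures are well known (see [Gottlob 87] for the first kind, and [Yamamoto 98] for the limits of Saturation). They need both a variable in the head and a call to the predicate being learned.

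**Proposition:** Suppose that $head(G) = H$, $T \not\models E$ and $T, G \models E$. Then $G$ can be built in each of the following cases:

- (i) $H$ is ground;
- (ii) the predicate of $H$ occurs in the body of no clause of $T \cup \{G\}$.

## 5 Related works

### 5.1 ITOU

The proof in [Rouveirol 92] first establishes the soundness of skolemisation. It then turns $T, G \models E$ into a refutation problem, applies a lemma on refutations that is proved elsewhere, and deskolemises by appeal to the subsumption theorem. The theorem on Truncation is stated without proof. Saturation is studied further in [Rouveirol 94].

### 5.2 Generalised subsumption

The shortest earlier route that we know has three parts, followed by Theorem 2.

1. Buntine's test [Buntine 88] (see also [Nienhuys-Cheng and de Wolf 97]) reduces generalised subsumption to an entailment of ground atoms by $T \cup B\sigma$, where $\sigma$ is a Skolem substitution.
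2. The theorem of [van Emden and Kowalski 76] identifies the entailed ground atoms with the least Herbrand model, and this model with the result of forward chaining.
3. The substitution and the chaining steps are carried back through $\sigma$.

This route is the closest to ours, since its least Herbrand model is the skolemised counterpart of $\mathcal M_S$. We replace all three parts by Theorem 1(a,b) and one evaluation of (3). Our completeness argument never shows that a model is least, never passes through entailment of atoms, and has nothing to translate back.

### 5.3 Relative subsumption and inverse entailment

[Idestam-Almquist 97] extends Saturation to full clauses, and proves completeness for Plotkin's relative subsumption by inverting C-derivations. [Yamamoto 97] characterises the hypotheses found by inverse entailment [Muggleton 95] through a completeness theorem for SB-resolution. He also shows that the clauses built by Rouveirol's method subsume the example in Buntine's sense. We therefore do not claim the equivalence in Theorem 3 as new. These works also treat non-definite clauses, which our proof does not cover.

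### 5.4 Term models

Interpretations over terms with variables go back, in logic programming, to [Clark 79], and were developed in [Falaschi et al. 89]. [Stärk 90] uses one for a direct proof of the completeness of SLD-resolution. The least term model of a program is closed under substitution. Our $S$ in general is not, because the variables of $E$ act as fixed objects. Reading the body of a rule as a structure in this way is the canonical database idea of [Chandra and Merlin 77], and closing it under a theory is the chase [Maier et al. 79]. Breaking a substitution into elementary steps, as in Theorem 2, is also classical [Reynolds 70].

## 6 Conclusion

For definite clauses, Saturation builds a model of the domain theory in which the body of the example is true. A relevant clause has to cover the example in that model, and there covering amounts to θ-subsumption. This is the whole proof of completeness. It needs no assumption on recursion, function symbols or termination.

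## ANNEX

Proofs of Theorems 1, 2 and 3, and of the Proposition.

**Proof of Theorem 1:**

(a) A step that is allowed on a body is allowed on every larger body, and no step removes anything. So the sequences of steps that produce the given atoms can be performed one after another.

(b) Let $C \in T$ and $body(C)\theta \subseteq S$. By (a), $body(C)\theta$ lies in the body of a stage, and one more step adds $head(C)\theta$. Thus $head(C)\theta \in S$. By (1), $C$ is true in $\mathcal M_S$.

(c) Take a model of $T$ and an assignment that makes $B$ true. An elementary saturation of a true body adds a true atom, so every atom of $S$ is true. Conversely, if $T \models A \leftarrow B$, this clause holds in $\mathcal M_S$ by (b), and the identity assignment gives $A \in S$. □

**Proof of Theorem 2:**

The result of a step θ-subsumes its input: use the identity if literals were dropped, and $\{Y/t\}$ if $Y$ replaced occurrences of $t$. As θ-subsumption is transitive, every truncation of $D$ θ-subsumes $D$.

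Conversely, rename the variables $Y_1,\dots,Y_k$ of $G$ apart from $D$, and let $G$ θ-subsume $D$ through $\theta$. Each $t_i = Y_i\theta$ occurs in $D$, so it contains no $Y_j$. Put

$$G_i = G\{Y_{i+1}/t_{i+1},\dots,Y_k/t_k\} \qquad (0 \le i \le k),$$

written with one literal for each literal of $G$. Then $G_0 = G\theta$ comes from $D$ by dropping literals. For $i \ge 1$, $G_i$ comes from $G_{i-1}$ by putting the new variable $Y_i$ in place of $t_i$ at the positions where $G$ has $Y_i$. Finally, $G_k = G$. □

**Proof of Theorem 3:**

*Relevant clauses can be built.* By Theorem 1(b), the formula in (3) is true in $\mathcal M_S$. Its premise $B$ is true under the identity assignment. The witnesses for $\bar Y$ are terms, and they define a substitution $\theta$ that fixes $\bar X$. By (1), and since equality in $\mathcal M_S$ is identity of terms,

$$head(G)\theta = H \quad\text{and}\quad body(G)\theta \subseteq S. \tag{4}$$

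By Theorem 1(a), $G$ θ-subsumes a stage. By Theorem 2, it is a truncation of that stage.

*Built clauses are relevant generalisations.* If $G$ can be built, Theorem 2 gives a substitution $\theta$ satisfying (4). Take a model of $T$ and an assignment that makes $B$ true. By Theorem 1(c), $body(G)\theta$ is true, so the values of $\bar Y\theta$ are witnesses for (3). If the model also satisfies $G$, then $head(G)\theta = H$ is true. Hence $T, G \models E$. □

**Proof of the Proposition:**

By Theorem 1(c), $H \notin S$. In case (i) let $I = S$. In case (ii) let $I$ consist of $S$ and of all the atoms other than $H$ that have the same predicate as $H$.

In both cases, for $C \in T \cup \{G\}$, $body(C)\theta \subseteq I$ implies $body(C)\theta \subseteq S$. So $\mathcal M_I$ is a model of $T$, by Theorem 1(b). It falsifies $E$ under the identity assignment, and therefore it falsifies $G$. Thus, for some $\theta$, $body(G)\theta \subseteq S$ and $H\theta \notin I$.

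Now $H\theta = H$, in case (i) because $H$ is ground, and in case (ii) by the choice of $I$. So (4) holds, and $G$ can be built as above. □
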